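\documentclass[10pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\profile}{\vec{\sigma}}
\newcommand{\uu}{\vec{u}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\PF}{PF}
\DeclareMathOperator{\UW}{UW}
\DeclareMathOperator{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Distortion and Proportional Fairness\\ from Few Comparisons per Voter}
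\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ agents submit complete rankings of $m$ alternatives, the best randomized voting rules have distortion $\Theta(\sqrt m)$ and approximate proportional fairness within a factor $\Theta(\log m)$. We determine what can be guaranteed when each agent answers at most $q$ pairwise comparisons, which may be chosen adaptively and at random. We assume that $n\ge q^3$, or that $n\ge m^{1+\eps}$ for a fixed $\eps>0$. The answer is governed by the single quantity
\[
r=q\cdot\min\{q,\log 2n\}.
\]
The optimal distortion is $\Theta(\sqrt m+m/r)$ for unit-sum, unit-range, and approval utilities. The optimal approximation to proportional fairness, to the Nash welfare, and to the core is $\Theta(\log m+m/r)$. One rule attains all of these bounds.

Thus the value of comparisons grows quadratically in their number, up to a limit set by the size of the electorate. With $m^2$ agents, $\Theta(\sqrt m/\log m)$ comparisons per agent are necessary and sufficient to match the distortion of complete rankings. With unboundedly many agents, the number is $\Theta(m^{1/4})$. Our rule learns from scores that are allowed to be negative. Our lower bound constructs elections in which every agent's favorite lies in a set of $O(r)$ alternatives that no rule can locate. We also obtain tight bounds for rules that see only the aggregate preferences over sets of $k$ alternatives, and we show that the $\Omega(m/r)$ bound for proportional fairness persists if comparisons are replaced by exact utility values.
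\end{abstract}

\section{Introduction}\label{sec:intro}

We study how much a voting rule must ask of each agent in order to reach a decision that is efficient and fair. There are $n$ agents and $m$ alternatives, and the rule selects a lottery over the alternatives. Following \citet{PR06}, we judge this lottery by cardinal utilities that the rule never sees.

If agents report complete rankings, the possibilities are well understood. \citet{EKPS24} showed that the utilitarian welfare can be approximated within a factor $O(\sqrt m)$ for normalized utilities, matching a lower bound of \citet{BCHL15}. This factor is called the \emph{distortion}. They also showed that rankings suffice for an $O(\log m)$-approximation to \emph{proportional fairness}, and hence to the Nash welfare and the core, and that this too is optimal.

These bounds describe elections with many alternatives, and those are the elections in which complete rankings are unrealistic. Producing a ranking takes $\Theta(m\log m)$ pairwise comparisons, and even naming a favorite takes $m-1$. A participant on a platform with thousands of proposals will look at only a few. On the other hand, such platforms have many participants. This raises the question of how far a large electorate can make up for the limited attention of its members.

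We answer this question up to constant factors. Suppose each agent truthfully answers at most $q$ pairwise comparisons. The rule may randomize, and it may choose each question in view of all earlier answers. Assume that $n\ge q^3$ or $n\ge m^{1+\eps}$, and let
\begin{equation}\label{eq:r}
r=q\cdot\min\{q,\log 2n\}.
\end{equation}
We prove that the best distortion is $\Theta(\sqrt m+m/r)$, and that the best approximation to proportional fairness, the Nash welfare, and the core is $\Theta(\log m+m/r)$. The guarantees refer to the distribution of the winner, which includes the randomness in the questions. When $n\ge m^{1+\eps}$, our rule also computes an explicit distribution that meets the bounds in expectation, so it can be used to divide a budget. Table~\ref{tbl:results} summarizes the results.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
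\toprule
Information & Distortion & Proportional fairness, Nash welfare, core\\
\midrule
Complete rankings (known) & $\Theta(\sqrt m)$ & $\Theta(\log m)$\\
$q$ comparisons per agent
 & $\Theta(\sqrt m+m/r)$ \ [Thms.~\ref{thm:dist-ub}, \ref{thm:dist-lb}]
 & $\Theta(\log m+m/r)$ \ [Thms.~\ref{thm:pf-ub}, \ref{thm:pf-lb}]\\
Exact $k$-wise marginals
 & $\Theta(\sqrt m+m/k^2)$ \ [Thm.~\ref{thm:tournament}]
 & $\Theta(\log m+m/k^2)$ \ [Thm.~\ref{thm:tournament}]\\
\bottomrule
\end{tabular}
\caption{Best possible guarantees. The first row is due to \citet{BCHL15} and \citet{EKPS24}. The second row assumes $n\ge\min\{q^3,m^{1+\eps}\}$ and uses $r=q\min\{q,\log 2n\}$. The distortion bounds hold for unit-sum, unit-range, approval, and balanced utilities.}
\label{tbl:results}
\end{table}

One might expect $r$ to equal $q$, since an agent who picks the best of $q$ random alternatives finds one in roughly her top $1/q$ fraction. An electorate can do better. For $n\ge m^{1+\eps}$, the number of comparisons per agent that is necessary and sufficient to match complete rankings is
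\[
\Theta\Big(m^{1/4}+\frac{\sqrt m}{\log n}\Big)\ \text{ for distortion,}
\qquad
\Theta\Big(\sqrt{\frac{m}{\log m}}+\frac{m}{\log m\,\log n}\Big)\ \text{ for fairness.}
\]
Both numbers are $o(m)$, so both optimal guarantees are available although no agent ever determines her favorite. The same formulas show the limits of adding agents. The gain is logarithmic in $n$, and it stops once $n$ is exponential in $q$.

Our rule maintains a lottery and repeatedly asks a fresh agent to compare a few \emph{challengers} with samples from it. It moves probability toward challengers that many agents place above nearly all of the lottery. If the answers are converted into nonnegative scores, ``nearly all'' can only mean all but a $1/q$ fraction. We use scores of both signs, derived from Chebyshev polynomials. Their expectations detect a $1/r$ fraction, and the electorate averages out their large variance.

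Our main lower bound uses one construction for all objectives. We divide the alternatives into blocks of size $O(r)$. For each block, we build a distribution over rankings in which the top alternative \emph{always} belongs to that block. Yet these distributions are almost identical on every set of $2q$ alternatives. A rule must therefore miss the right block, and then some other lottery is better for every single agent by a factor $\Omega(m/r)$. To obtain the distributions, we start from the stationary distribution of a move-to-front Markov chain and perturb it so as to cancel the visible effect of one additional move.

Two further results come from the same methods. For proportional fairness and the core, the $\Omega(m/r)$ bound holds even if each agent reveals $q$ exact utility values instead of $q$ comparisons (Theorem~\ref{thm:cardinal}). And the aggregate preferences over sets of $O(\sqrt m)$ alternatives determine, on every profile, a lottery whose proportional fairness is within any fixed factor $1+\delta$ of the best that the complete rankings allow (Theorem~\ref{thm:instance}).

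\subsection{Related Work}

The closest work is that of \citet{EKPS24}. We use their objectives, their formula for proportional fairness, and their two lower-bound profiles. We also follow their method of deriving distortion bounds from a stability property by mixing with the uniform distribution. Stable lotteries, and their computation by multiplicative weights, are due to \citet{CJMW20}. Scoring an alternative by a function of its quantile in a lottery goes back to \citet{CLRVW25}. \citet{CFH26} and \citet{Shah26} use this idea to obtain nearly optimal metric distortion.

Other tradeoffs between information and utilitarian distortion are known. \citet{MPSW19,MSW20} limit the number of bits that an agent sends, \citet{BHLS22} ask for her top $t$ alternatives, and \citet{ABFV21,AFV26} add value queries to complete rankings. In these models a report may depend on the agent's opinion of all $m$ alternatives. We limit the number of alternatives she has to consider. \citet{EHM24} study elicited pairwise comparisons in the metric model.

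\citet{HHT24} ask which voting rules can be computed when each agent ranks a few alternatives, and show that the plurality winner cannot. Theorem~\ref{thm:hidden} is a strong quantitative form of this phenomenon. Rules that see only $k$-wise aggregate preferences are called $k$-tournament rules by \citet{CRTW25}, who study their metric distortion; see also \citet{CFH26}. \citet{GHKV26} use few queries per agent under a linear model of utilities. We make no structural assumption on preferences, and we know of no earlier tight bounds for our objectives under these forms of elicitation.

The analytic tools have a long history. The quadratic gain from Chebyshev polynomials appears in approximate inclusion-exclusion \citep{LN90} and in the approximate degree of OR \citep{NS94}. Batching variables to trade degree against coefficient size, and the dual view through approximate indistinguishability, appear in work of \citet{STT12} and \citet{BW17}. Similar logarithmic gains arise in estimating unseen species \citep{WY19}. Our weight update is that of \citet{CMS07}, and our Markov chain belongs to the family studied by \citet{BHR99}. What we add is their use for eliciting preferences, and the construction that hides the favorites of all agents at once.

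\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the binary logarithm, $\Delta(A)$ for the set of distributions over a finite set $A$, and $\unif_A$ for the uniform distribution. For a function $g$ on $[0,1]$, we abbreviate $\int g=\int_0^1g(t)\dd t$.

\paragraph{Voting.}
There is a set $N$ of $n$ agents and a set $A$ of $m\ge2$ alternatives. A \emph{profile} $\profile$ gives each agent $i$ a strict ranking $\succ_i$ of $A$. Let $h_i(a)$ consist of $a$ and the alternatives that $i$ prefers to $a$. A \emph{voting rule} $f$ maps profiles to $\Delta(A)$.

\paragraph{Utilities.}
A utility function $u_i:A\to\mathbb R_{\ge0}$, not identically zero, is \emph{consistent} with $\succ_i$ if $a\succ_i b$ implies $u_i(a)\ge u_i(b)$. It extends linearly to distributions. Consistency gives
\begin{equation}\label{eq:consistent}
u_i(\xx)\ge \xx(h_i(a))\,u_i(a)\qquad\text{for all }\xx\in\Delta(A),\ a\in A.
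\end{equation}

\paragraph{Utility classes.}
A utility function is \emph{unit-sum} if its values add up to $1$, \emph{unit-range} if its maximum is $1$, and an \emph{approval} function if its values lie in $\{0,1\}$. It is \emph{balanced} if its values are at most $1$ and add up to at least $1$. The last class contains the other three.

\subsection{Distortion}

Let $\UW(\xx)=\sum_{i\in N}u_i(\xx)$. For a utility class $\UU$, the \emph{distortion} $\D(\xx,\profile,\UU)$ is the supremum of $\UW(\yy)/\UW(\xx)$ over all $\yy\in\Delta(A)$ and all utilities from $\UU$ consistent with $\profile$. A positive number divided by zero is infinite. Balanced utilities satisfy
\begin{equation}\label{eq:baseline}
n\le m\cdot\UW(\unif_A).
\end{equation}

\subsection{Proportional Fairness, Nash Welfare, and the Core}

For a utility profile $\uu$, let
\[
\PF(\xx,\uu)=\max_{\yy\in\Delta(A)}\frac1n\sum_{i\in N}\frac{u_i(\yy)}{u_i(\xx)},
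\]
and let $\D^{\PF}(\xx,\profile)$ be its supremum over all consistent utilities. The \emph{Nash welfare distortion} is the supremum of $\prod_i(u_i(\yy)/u_i(\xx))^{1/n}$ over all $\yy$ and all consistent utilities. The distribution $\xx$ is in the \emph{$\alpha$-core} for $\uu$ unless some group $C\subseteq N$ and some $\yy$ satisfy $\frac{|C|}{n}u_i(\yy)\ge\alpha\,u_i(\xx)$ for all $i\in C$, strictly for at least one. It is in the \emph{universal} $\alpha$-core if it is in the $\alpha$-core for all consistent utilities.

\begin{lemma}[\citealp{EKPS24}, Lemma 4.1 and Section 2.4]\label{lem:pf}
For every profile $\profile$ and distribution $\xx$,
\[
\D^{\PF}(\xx,\profile)=\max_{a\in A}\frac1n\sum_{i\in N}\frac1{\xx(h_i(a))}.
\]
If this value is at most $\alpha$, then $\xx$ has Nash welfare distortion at most $\alpha$ and is in the universal $\alpha$-core.
\end{lemma}

\subsection{Protocols}

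A \emph{protocol} knows $N$ and $A$ but not the profile. It repeatedly selects an agent and two alternatives and learns which of them she prefers. It may randomize, and each selection may depend on all earlier answers of all agents. Finally it outputs a distribution $\XX\in\Delta(A)$.

\begin{definition}
A protocol is a \emph{$q$-comparison protocol} if it never asks an agent more than $q$ questions. It is \emph{$k$-local} if the questions put to any one agent never involve more than $k$ distinct alternatives.
\end{definition}

Every $q$-comparison protocol is $2q$-local. Our upper bounds use $q$-comparison protocols that are also $q$-local, and our lower bounds hold for all $2q$-local protocols. The results are therefore the same if each agent is asked to rank $q$ alternatives.

A protocol computes the voting rule $f(\profile)=\E[\XX]$, which is the law of a winner drawn from $\XX$. We evaluate the protocol by the performance of $f(\profile)$ on the worst profile with $n$ agents and $m$ alternatives. Both $\D$ and $\D^{\PF}$ are convex in $\xx$, so an upper bound on their expected value at $\XX$ also holds at $f(\profile)$.

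Throughout, $\eps\in(0,1]$ is a fixed constant and $r$ is given by \eqref{eq:r}. We call the electorate \emph{large} if
\[
n\ge\min\{q^3,\,m^{1+\eps}\}.
\]
Constants in upper bounds may depend on $\eps$. Constants in lower bounds are absolute.

\subsection{Chebyshev Polynomials}

The Chebyshev polynomials are given by $T_0=1$, $T_1(y)=y$, and $T_{d+1}(y)=2yT_d(y)-T_{d-1}(y)$. They satisfy $T_d(\cos\theta)=\cos d\theta$ and $T_d'(1)=d^2$. For $y\ge1$, we have $T_d(y)\ge\frac12(y+\sqrt{y^2-1})^d$.

\section{Distortion}\label{sec:distortion}

Both of our objectives require that, for every alternative $a$, few agents have a small value of $\xx(h_i(a))$. We treat them together. A \emph{penalty} is a continuous, convex, nonincreasing function $\varphi:[0,1]\to\mathbb R_{\ge0}$. Define
\[
V_\varphi(\xx)=\max_{a\in A}\frac1n\sum_{i\in N}\varphi\big(\xx(h_i(a))\big).
\]
With complete rankings, a minimax argument gives a distribution with $V_\varphi(\xx)\le\int\varphi$ \citep{CLRVW25}. We will show that limiting agents to $q$ comparisons costs a constant factor and an additive term $O(\varphi(0)/r)$, provided that $q\le m$ and $n\ge m^{1+\eps}$.

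\subsection{Quantile Tests}\label{sec:tests}

Fix a distribution $\xx$ and an agent $i$. A \emph{copy} is a pair $(a,\xi)\in A\times[0,1]$. The agent orders copies by her ranking, and orders copies of the same alternative by increasing label $\xi$. Comparing two copies takes at most one question. A \emph{sample} is a copy with $a\sim\xx$ and an independent uniform label. The \emph{quantile} of a copy is the probability that a sample is placed above it:
\[
t_i(a,\xi)=\xx(\{b:b\succ_i a\})+\xi\,\xx(a).
\]
We need two facts. First, $t_i(a,\xi)\le\xx(h_i(a))$. Second, the quantile of a sample is uniform on $[0,1]$, because the alternatives divide $[0,1]$ into intervals of lengths $\xx(a)$.

We want a score whose mean $g(t)$ is at least $1$ for copies of very small quantile $t$, while $\int g$ is small. A nonnegative score based on comparisons with $q$ samples has $\int g\ge g(0)/(q+1)$, since its mean is at least $g(0)(1-t)^q$. To do better, for $d\ge1$ we use the polynomial
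\[
P_d(s)=\left(\frac{1-T_d(1-2s)}{2d^2s}\right)^{2}=\sum_{j=0}^{2d-2}c_js^j .
\]

\begin{definition}[$(b,d)$-test]
Draw $2d-1$ independent batches of $b$ samples each, numbered $0,\dots,2d-2$. The agent determines the best copy in each batch. For a given copy, called the \emph{challenger}, let $Y_j=1$ if the best copy of batch $j$ is above the challenger, and $Y_j=0$ otherwise. The challenger's score is
\[
Z=14\,(1-Y_0)\Big(\frac1{d^2}+\sum_{j=0}^{2d-2}c_j\,Y_1\cdots Y_j\Big).
\]
\end{definition}

\begin{lemma}\label{lem:test}
Let $g(t)$ be the mean score of a challenger of quantile $t$ in the $(b,d)$-test. Then:
\begin{enumerate}
\item[(i)] $g\ge0$ on $[0,1]$, and $g(t)\ge1$ for $t\le1/(2bd^2)$;
\item[(ii)] $\int g\le42/(bd^2)$;
\item[(iii)] $|Z|\le2^{16d}$ and $\E[Z^2]\le2^{16d}g(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $Y_j$ are independent and have mean $s=1-(1-t)^b$. Hence
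\[
g(t)=14\,(1-s)\big(d^{-2}+P_d(s)\big)\ge0 .
\]
Writing $s=\sin^2\theta$ with $\theta\in[0,\pi/2]$, we have $P_d(s)=(\sin d\theta/(d\sin\theta))^4$, with value $1$ at $\theta=0$.

(i) If $t\le1/(2bd^2)$, then $s\le bt\le1/(2d^2)$. In particular $\sin\theta\le1/d$, so $d\theta\le\pi/2$ and $\sin d\theta\ge\frac2\pi d\theta\ge\frac2\pi d\sin\theta$. Thus $P_d(s)\ge(2/\pi)^4>1/7$. As $1-s\ge1/2$, we get $g(t)\ge1$.

(ii) We have $P_d(s)\le\min\{1,(d^2s)^{-2}\}$, so $\int P_d\le2/d^2$. Moreover, $\mathrm ds/\mathrm dt=b(1-t)^{b-1}\ge b(1-s)$. Changing variables gives $\int g\le\frac{14}b\big(d^{-2}+\int P_d\big)\le42/(bd^2)$.

(iii) By the recurrence, the absolute values of the coefficients of $T_d(1-2s)$ add up to at most $7^d$. Therefore $\sum_j|c_j|\le49^d/(4d^4)$, and $|Z|\le14\cdot49^d(1-Y_0)/d^2$. Since $g(t)\ge14(1-s)/d^2$, it follows that $\E[Z^2]\le14\cdot49^{2d}g(t)$. Finally, $14\cdot49^{2d}\le2^{16d}$.
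\end{proof}

Choosing the parameters at random lets us dominate any nonincreasing function.

\begin{lemma}\label{lem:mixture}
Let $\psi:[0,1]\to[0,1]$ be continuous and nonincreasing with $\psi(0)=1$. Let $b_*\ge3$ and $d_*\ge1$ be integers, and let $W=2^{16d_*}$. There is a mixture of the constant score $1$ and of $(b,d)$-tests with $b\le b_*$ and $d\le d_*$ whose score $Z$ and mean $g$ satisfy
\[
g\ge\psi,\qquad \int g\le168\int\psi+\frac{84}{b_*d_*^2},\qquad |Z|\le W,\qquad \E[Z^2]\le Wg(t).
\]
\end{lemma}

\begin{proof}
Draw $\tau\in[0,1]$ with $\Pr[\tau\ge t]=\psi(t)$, so that $\E\tau=\int\psi$. If $\tau>1/2$, use the constant score. Otherwise let
\[
\rho=\min\{1/(2\tau),\,b_*d_*^2\}\ge1,\qquad d=\min\{d_*,\lfloor\sqrt\rho\rfloor\},\qquad b=\lfloor\rho/d^2\rfloor,
\]
and use the $(b,d)$-test. We have $\rho/2\le bd^2\le\rho$. If $d=d_*$ then $b\le b_*$, and otherwise $\rho<(d+1)^2$ gives $b\le3$.

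By Lemma~\ref{lem:test}, the mean score given $\tau$ is nonnegative and is at least $1$ on $[0,\tau]$. Its integral is at most $84/\rho\le168\tau+84/(b_*d_*^2)$. The constant score obeys this last bound when $\tau>1/2$. Averaging over $\tau$ proves the first two claims. The other two hold for each component of the mixture.
\end{proof}

\subsection{The Challenge Rule}\label{sec:rule}

We feed these scores into a multiplicative update. Fix the mixture from Lemma~\ref{lem:mixture}, with $b_*\le m$, and let $\gamma=1/(4W)$.

\begin{definition}[Run]
A \emph{run} on a random sequence of agents $i_1,\dots,i_L$ starts with weights $w_1(a)=1$ for all $a\in A$. In round $\ell$, let $\xx_\ell$ be the distribution proportional to $w_\ell$, and do the following with fresh randomness.
\begin{enumerate}
\item Draw a test from the mixture, and draw its batches from $\xx_\ell$.
\item Choose $b_*$ distinct alternatives uniformly at random as challengers, with uniform labels.
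\item Let $z_\ell(a)$ be the score that challenger $a$ obtains from agent $i_\ell$, and let $z_\ell(a)=0$ for all other alternatives. Set $w_{\ell+1}(a)=w_\ell(a)(1+\gamma z_\ell(a))$.
\end{enumerate}
The run returns $\bar\xx=\frac1L\sum_{\ell=1}^L\xx_\ell$.
\end{definition}

All challengers face the same batches. A round therefore takes at most $(2d-1)(b-1+b_*)\le4b_*d_*$ comparisons. These involve at most $2b_*d_*$ alternatives, which are fixed before the agent answers.

Write $\E_\ell$ for the expectation conditioned on the first $\ell-1$ rounds of the run, including their agents. Let
\[
F_\ell(a)=\E_\ell\big[g(t_{i_\ell}(a,\xi))\big],
\]
where $\xi$ is uniform and the quantile is taken with respect to $\xx_\ell$.

\begin{lemma}\label{lem:run}
Every run satisfies
\[
\E\Big[\max_{a\in A}\frac1L\sum_{\ell=1}^LF_\ell(a)\Big]\le2\int g+\frac{16\,Wm\ln m}{b_*L}.
\]
\end{lemma}

\begin{proof}
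Let $p=b_*/m$. Then $\E_\ell[z_\ell(a)]=pF_\ell(a)$ and $\E_\ell[z_\ell(a)^2]\le WpF_\ell(a)$. Since $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$,
\[
\E_\ell\Big[\frac1{1+\gamma z_\ell(a)}\Big]\le1-\tfrac12\gamma pF_\ell(a)\le\exp\big(-\tfrac12\gamma pF_\ell(a)\big).
\]
By induction over the rounds, $U(a)=\exp\big(\frac12\gamma p\sum_\ell F_\ell(a)\big)/w_{L+1}(a)$ has expectation at most $1$. Jensen's inequality gives
\begin{equation}\label{eq:run1}
\E\big[\max_a\ln U(a)\big]\le\ln\sum_a\E[U(a)]\le\ln m .
\end{equation}

In round $\ell$, the total weight is multiplied by $1+\gamma\sum_a\xx_\ell(a)z_\ell(a)$. Because the quantile of a sample is uniform for every agent, $\sum_a\xx_\ell(a)F_\ell(a)=\int g$. Using $\ln(1+y)\le y$, we obtain
\begin{equation}\label{eq:run2}
\E\big[\max_a\ln w_{L+1}(a)\big]\le\E\Big[\ln\sum_aw_{L+1}(a)\Big]\le\ln m+\gamma pL\int g .
\end{equation}
Add \eqref{eq:run1} and \eqref{eq:run2}, and divide by $\gamma pL/2$.
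\end{proof}

A run can use each agent only once, so its guarantee covers the agents it has not used. Two runs on disjoint halves of the electorate cover everyone.

\begin{theorem}\label{thm:penalty}
Let $n\ge m^{1+\eps}$ and $1\le q\le m$. For every penalty $\varphi$, there is a $q$-local $q$-comparison protocol whose output $\XX$ satisfies, on every profile,
\[
\E[V_\varphi(\XX)]=O\Big(\int\varphi+\frac{\varphi(0)}r\Big).
\]
The constant depends only on $\eps$.
\end{theorem}

\begin{proof}
Scale $\varphi$ so that $\varphi(0)=1$. If $q<12$, then $r$ is bounded and any output works. Otherwise let
\[
d_*=\max\Big\{1,\Big\lfloor\min\Big\{\frac q{12},\frac{\eps\log2n}{64}\Big\}\Big\rfloor\Big\},\qquad
b_*=\Big\lfloor\frac q{4d_*}\Big\rfloor,\qquad L=\lfloor n/2\rfloor .
\]
Then $3\le b_*\le m$ and $4b_*d_*\le q$. Also $b_*d_*^2\ge qd_*/8\ge\eps r/1024$. Apply Lemma~\ref{lem:mixture} to $\psi(t)=\varphi(t/2)$, for which $\int\psi\le2\int\varphi$.

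Order the agents uniformly at random. Let $N_1$ be the first $L$ agents and $N_2$ the next $L$. Perform one run on each of these sequences, obtaining $\bar\xx^1$ and $\bar\xx^2$, and output $\XX=\frac12(\bar\xx^1+\bar\xx^2)$.

Consider run $j\in\{1,2\}$. Given only its own history, its next agent is uniform among those it has not yet used. These include all of $N\setminus N_j$. As $g\ge\psi\ge0$ and $\psi$ is nonincreasing,
\[
F_\ell(a)\ge\frac1n\sum_{i\notin N_j}\psi\big(\xx_\ell(h_i(a))\big).
\]
Average over $\ell$, and use the convexity of $\psi$ and then $\XX\ge\bar\xx^j/2$:
\[
\frac1L\sum_{\ell}F_\ell(a)\ge\frac1n\sum_{i\notin N_j}\varphi\big(\tfrac12\bar\xx^j(h_i(a))\big)\ge\frac1n\sum_{i\notin N_j}\varphi\big(\XX(h_i(a))\big).
\]
Every agent lies outside $N_1$ or outside $N_2$. Adding the bounds of Lemma~\ref{lem:run} for the two runs yields
\[
\E[V_\varphi(\XX)]\le4\int g+\frac1{b_*d_*^2}\cdot\frac{32\,Wd_*^2\,m\ln m}{L}.
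\]
The first term is $O(\int\varphi+1/r)$ by Lemma~\ref{lem:mixture}. For the second, $Wd_*^2\le2^{18d_*}\le2^{18}(2n)^{\eps/3}$, while $m\le n^{1-\eps/2}$ and $L\ge n/3$. The last fraction is thus $O(n^{-\eps/6}\ln n)=O(1)$.
\end{proof}

We now choose the penalty. Let
\[
\varphi_1(t)=\max\{0,\,1-\sqrt m\,t\},\qquad \varphi_2(t)=\frac1{t+1/m},\qquad \Lambda_j=\int\varphi_j+\frac{\varphi_j(0)}r .
\]

\begin{definition}[Challenge Rule]
Let $n\ge m^{1+\eps}$ and $q\le m$. The \emph{Challenge Rule} computes $\XX$ by Theorem~\ref{thm:penalty} for the penalty $\varphi_1/\Lambda_1+\varphi_2/\Lambda_2$ and outputs $\XX^*=\frac12\XX+\frac12\unif_A$.
\end{definition}

For this penalty the bound of Theorem~\ref{thm:penalty} is $O(1)$. Hence $\E[V_{\varphi_j}(\XX)]=O(\Lambda_j)$, that is,
\begin{equation}\label{eq:two}
\E[V_{\varphi_1}(\XX)]=O\Big(\frac1{\sqrt m}+\frac1r\Big),\qquad
\E[V_{\varphi_2}(\XX)]=O\Big(\log m+\frac mr\Big).
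\end{equation}

We extend the rule to all large electorates as follows. If $n\ge m^{1+\eps}$ and $q>m$, we use only $m$ comparisons per agent. The corresponding value of $r$ is at least $m$, so \eqref{eq:two} still holds.

If instead $n\ge q^3$, there are three cases. If $n\ge m^{4/3}$, we use the rule above with $\eps=1/3$. If $n\le2$, then $r=1$, and we output $\unif_A$, for which both objectives are at most $m$. We call the remaining case, $3\le n<m^{4/3}$, the \emph{sparse case}. Here we choose a uniformly random set $A'$ of $m'=\lfloor n^{3/4}\rfloor$ alternatives and run the Challenge Rule on $A'$ with $\eps=1/3$. This produces $\XX$ and $\XX^*$ in $\Delta(A')$, and we output $\frac12\XX^*+\frac12\unif_A$. Note that $q\le m'$ and
\begin{equation}\label{eq:sparse}
r\le n^{1/3}\log2n=O(\sqrt{m'}).
\end{equation}

\begin{theorem}\label{thm:dist-ub}
In a large electorate, the Challenge Rule is a $q$-comparison protocol with distortion $O(\sqrt m+m/r)$ for balanced utilities. If $n\ge m^{1+\eps}$, the same bound holds for the expected distortion of its output $\XX^*$.
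\end{theorem}

\begin{proof}
First suppose we are not in the sparse case. Fix consistent balanced utilities and $a\in A$. For an agent $i$, let $t=\XX(h_i(a))$. From $1\le\varphi_1(t)+\sqrt m\,t$, $u_i(a)\le1$, and \eqref{eq:consistent}, we get $u_i(a)\le\varphi_1(t)+\sqrt m\,u_i(\XX)$. Summing over the agents gives
\begin{equation}\label{eq:welfare}
\UW(a)\le n\,V_{\varphi_1}(\XX)+\sqrt m\,\UW(\XX).
\end{equation}
By \eqref{eq:baseline}, the distortion of $\XX^*$ is at most $2mV_{\varphi_1}(\XX)+2\sqrt m$. Now take expectations and use \eqref{eq:two}.

In the sparse case, \eqref{eq:two} and \eqref{eq:welfare} hold with $m'$ in place of $m$, for every $A'$ that contains $a$. The event $a\in A'$ has probability $m'/m$. Conditioning on it and using \eqref{eq:sparse}, we obtain
\[
\UW(a)\le O\Big(\frac nr\Big)+\sqrt{m'}\cdot\frac m{m'}\,\UW(\E[\XX])
\le O\Big(\frac mr\Big)\big(\UW(\unif_A)+\UW(\E[\XX])\big).
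\]
The computed lottery is coordinatewise at least $\frac14\E[\XX]+\frac12\unif_A$, which finishes the proof.
\end{proof}

\subsection{Lower Bounds}\label{sec:lb}

We now construct elections in which a small set contains all first choices but cannot be found. The first step is to express the derivative of a polynomial at $0$ through its values. For a signed measure $\eta$, let $|\eta|$ be its variation and let $\|\eta\|$ be the total mass of $|\eta|$. Call $G$ a \emph{$k$-coin polynomial} if it is a nonnegative combination of the polynomials $t^j(1-t)^{k-j}$ for $0\le j\le k$. The probability of an event that depends on at most $k$ independent coins of bias $t$ is of this form.

\begin{lemma}\label{lem:derivative}
For all integers $k,d\ge1$, there is a finitely supported signed measure $\eta$ on $[0,1]$ with $0<\|\eta\|\le22k\min\{k,d\}$ such that every $k$-coin polynomial $G$ satisfies
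\[
\Big|G'(0)-\int G\dd\eta\Big|\le(k+1)2^{-d}\,\|\eta\|\int_0^1G(t)\dd t .
\]
If $d\ge k$, the left-hand side is zero.
\end{lemma}

\begin{proof}
For an integer $s\ge1$ and $\lambda\in(0,1]$, consider the nodes $t_j=\frac\lambda2(1-\cos(j\pi/s))$ for $0\le j\le s$. Let $\eta(t_j)$ be the derivative at $0$ of the Lagrange basis polynomial of node $t_j$. Then $p'(0)=\int p\dd\eta$ for all polynomials $p$ of degree at most $s$. Since $t_0=0$, the product formula for the basis polynomials shows that $\eta(t_j)$ has sign $(-1)^{j+1}$. The polynomial $p(t)=T_s(1-2t/\lambda)$ has $p(t_j)=(-1)^j$, so $\|\eta\|=-p'(0)=2s^2/\lambda$.

If $d\ge k$, take $s=k$ and $\lambda=1$, and we are done. Otherwise take $s=d$ and $\lambda=d/(11k)$, so that $\|\eta\|=22kd$. It suffices to consider $G(t)=\binom kjt^j(1-t)^{k-j}$, whose integral is $1/(k+1)$. The coefficient of $t^i$ in $G$ is bounded in absolute value by the coefficient in $(1+2t)^k$, and hence by $(2ek/i)^i$. On $[0,\lambda]$, the terms of degree $i>d$ thus contribute at most $\sum_{i>d}(2e/11)^i\le2^{-d}$ in absolute value. They do not affect $G'(0)$, and $\eta$ is exact on the remaining terms.
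\end{proof}

Call a set $E$ of rankings a \emph{$k$-local event} if membership in $E$ is determined by the relative order of some fixed set of at most $k$ alternatives.

\begin{theorem}\label{thm:hidden}
Let $k,d\ge1$ be integers, and suppose that $K=176k\min\{k,d\}$ is at most $m$. Fix $\lfloor m/K\rfloor$ disjoint \emph{blocks} of $K$ alternatives each. There are distributions $\mu$ and $\mu_S$ over rankings, one $\mu_S$ for each block $S$, such that:
\begin{enumerate}
\item[(i)] under $\mu_S$, the top alternative lies in $S$ with probability $1$;
\item[(ii)] $|\mu_S(E)-\mu(E)|\le(k+1)2^{-d}\mu(E)$ for every $k$-local event $E$, and $\mu_S(E)=\mu(E)$ if $d\ge k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta$ be given by Lemma~\ref{lem:derivative}, so that $\|\eta\|\le K/8$. For $H\subseteq A$, let $\Pi_H$ move the members of $H$ to the top of a ranking, keeping the order within $H$ and within $A\setminus H$. We regard $\Pi_H$ as a stochastic matrix that acts on signed measures over rankings. Inequalities between matrices or measures are entrywise.

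\paragraph{The reference distribution.}
For $t\in[0,1]$, form a random set $H$ in two steps. Declare each block \emph{active} independently with probability $1/2$. Then put each member of an active block into $H$ independently with probability $t$. Let $M_t=\E[\Pi_H]$, and let
\[
M=\frac1{2\|\eta\|}\int M_t\dd|\eta|(t)+\frac12\int_0^1M_t\dd t .
\]
This is a stochastic matrix on a finite set, so there is a distribution $\mu$ with $M\mu=\mu$.

\paragraph{Imitating a single move.}
Fix a block $S$. Let $M^1_t$ and $M^0_t$ be the expectations of $\Pi_H$ given that $S$ is active and inactive, respectively. Thus $M_t^1+M_t^0=2M_t$. If the union of the active blocks is $B$, the derivative of $\E[\Pi_H]$ at $t=0$ is $\sum_{a\in B}(\Pi_{\{a\}}-I)$. Consequently, moving a uniformly random member of $S$ to the top is the operator
\begin{equation}\label{eq:move}
R_S=\frac1K\sum_{a\in S}\Pi_{\{a\}}=I+\frac1K\,\frac{\mathrm d}{\mathrm dt}\big(M^1_t-M^0_t\big)\Big|_{t=0}.
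\end{equation}
Replacing the derivative by an integral against $\eta$, define
\[
Q_S=\frac1K\int\big(M^1_t-M^0_t\big)\dd\eta(t).
\]
This matrix maps every signed measure to one of total mass zero. Moreover,
\[
|Q_S|\le\frac2K\int M_t\dd|\eta|(t)\le\frac{4\|\eta\|}KM\le\frac12M .
\]

\paragraph{Cancelling the move.}
Because $M\mu=\mu$, we have $|Q_S^j\mu|\le2^{-j}\mu$ for all $j$. So the series
\[
\nu=\sum_{j\ge0}(-Q_S)^j\mu
\]
converges, and $0\le\nu\le2\mu$. Its total mass is $1$, so $\nu$ is a probability distribution. By construction, $(I+Q_S)\nu=\mu$. We set $\mu_S=R_S\nu$, which satisfies~(i).

Let $E$ be a $k$-local event, and let $G_j(t)=(M_t^j\nu)(E)$ for $j\in\{0,1\}$. Whether $\Pi_H$ moves a given ranking into $E$ depends only on which of the at most $k$ relevant alternatives lie in $H$. Hence $G_0$ and $G_1$ are $k$-coin polynomials. By \eqref{eq:move},
\[
\mu_S(E)-\mu(E)=\big((R_S-I-Q_S)\nu\big)(E)=\frac1K\Big((G_1-G_0)'(0)-\int(G_1-G_0)\dd\eta\Big).
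\]
By Lemma~\ref{lem:derivative}, this vanishes if $d\ge k$. In general, its absolute value is at most $\frac18(k+1)2^{-d}\int_0^1(G_0+G_1)\dd t$. Finally,
\[
\int_0^1(G_0+G_1)\dd t=2\int_0^1(M_t\nu)(E)\dd t\le4(M\nu)(E)\le8(M\mu)(E)=8\mu(E).\qedhere
\]
\end{proof}

From now on, let $K(k,n)=176k\min\{k,\lceil\log(n(k+1))\rceil\}$. The next statement holds for every number of agents.

\begin{corollary}\label{cor:pareto}
Let $f$ be computed by a $k$-local protocol, and suppose $K=K(k,n)\le m$. There are a profile $\profile$ with $n$ agents, consistent utilities that are both unit-sum and approval, and a distribution $\yy$ such that
\[
u_i(\yy)>\frac m{6K}\,u_i(f(\profile))\qquad\text{for every agent }i .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hidden} with $d=\lceil\log(n(k+1))\rceil$. Then $\mu_S(E)\le(1+1/n)\mu(E)$ for all $k$-local events $E$.

Fix the internal randomness of the protocol. The profiles that produce a given transcript of questions and answers form a product $E_1\times\dots\times E_n$, where $E_i$ is the set of rankings that agree with the answers of agent $i$. Each $E_i$ is $k$-local. So every transcript is at most $(1+1/n)^n\le e$ times as likely under the product distribution $\mu_S^n$ as under $\mu^n$. Averaging over the internal randomness gives
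\[
\E_{\profile\sim\mu_S^n}[f(\profile)(S)]\le e\cdot\E_{\profile\sim\mu^n}[f(\profile)(S)].
\]
The blocks are disjoint and $\mu$ does not depend on $S$. For some block $S$, the right-hand side is therefore at most $e/\lfloor m/K\rfloor<\beta$, where $\beta=6K/m$. Hence there is a profile in which all top choices lie in $S$, while $\xx=f(\profile)$ has $\xx(S)<\beta$.

Give each agent utility $1$ for her top choice and $0$ otherwise. Let $\yy(a)=\xx(a)/\beta+(1-\xx(S)/\beta)/K$ for $a\in S$. This is a distribution on $S$, and $\yy(a)>\xx(a)/\beta$ for all $a\in S$.
\end{proof}

\begin{theorem}\label{thm:dist-lb}
In a large electorate, every $2q$-local protocol, and hence every $q$-comparison protocol, has distortion $\Omega(\sqrt m+m/r)$ for each of the unit-sum, unit-range, approval, and balanced classes.
\end{theorem}

\begin{proof}
We first prove the bound $\Omega(m/r)$. It is trivial if $m\le1056\,r$. Otherwise $q\le m$, and so $q\le n$ because the electorate is large. Then $\lceil\log(n(2q+1))\rceil\le3\log2n$, which gives $K(2q,n)\le1056\,r\le m$. The bound now follows from Corollary~\ref{cor:pareto}.

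Next we prove the bound $\Omega(\sqrt m)$. If $n<m$, then $n\ge q^3$, so $r=O(\sqrt m)$ and the first bound suffices. For $n\ge m$, we use the profile of \citet[Section 3.3]{EKPS24}, adjusted to have exactly $n$ agents. This part applies to every voting rule.

Let $s=\lfloor\sqrt{m/2}\rfloor$. Divide the agents as evenly as possible into $s^2$ types $(j,j')$ with $1\le j,j'\le s$. Each type has between $n/(2s^2)$ and $2n/s^2$ agents. Type $(j,j')$ ranks its own alternative $c_{jj'}$ first and an alternative $a_j$ second. Given $\xx$, choose $j$ with $\xx(a_j)\le1/s$. Let the types $(j,\cdot)$ approve their top two alternatives, and let all other types approve only their top choice. Then $\UW(a_j)\ge n/(2s)$ and $\UW(\xx)\le4n/s^2$, so the distortion is at least $s/8$. Halving the utilities of the types $(j,\cdot)$ makes all utilities unit-sum and leaves a distortion of at least $s/16$.
\end{proof}

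\section{Proportional Fairness}\label{sec:fairness}

We now turn to fairness, where no normalization of utilities is needed. The rule and the hard elections of the previous section are again optimal.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:pf-ub}
In a large electorate, the voting rule $f$ computed by the Challenge Rule satisfies $\D^{\PF}(f(\profile),\profile)\le\alpha$ on every profile, for some $\alpha=O(\log m+m/r)$. It therefore has Nash welfare distortion at most $\alpha$ and is in the universal $\alpha$-core. If $n\ge m^{1+\eps}$, then also $\E[\D^{\PF}(\XX^*,\profile)]\le\alpha$.
\end{theorem}

\begin{proof}
Outside the sparse case, $\XX^*(h_i(a))\ge\frac12(\XX(h_i(a))+1/m)$ for all $i$ and $a$. By Lemma~\ref{lem:pf}, $\D^{\PF}(\XX^*,\profile)\le2V_{\varphi_2}(\XX)$. The bound follows from \eqref{eq:two} and convexity.

In the sparse case, let $\xx=f(\profile)$ and fix $a\in A$. Then $\xx(h_i(a))\ge\frac{m'}{2m}\E[\XX^*(h_i(a))\mid a\in A']$. By Jensen's inequality and the first part, applied to $A'$,
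\[
\frac1n\sum_{i\in N}\frac1{\xx(h_i(a))}
\le\frac{2m}{m'}\,\E\Big[\frac1n\sum_{i\in N}\frac1{\XX^*(h_i(a))}\;\Big|\;a\in A'\Big]
=\frac m{m'}\cdot O\Big(\log m'+\frac{m'}r\Big).
\]
This is $O(m/r)$ by \eqref{eq:sparse}. The claims about the Nash welfare and the core follow from Lemma~\ref{lem:pf}.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:pf-lb}
In a large electorate, every $2q$-local protocol, and hence every $q$-comparison protocol, has distortion $\Omega(\log m+m/r)$ with respect to proportional fairness and with respect to the Nash welfare. If the lottery it computes is always in the universal $\alpha$-core, then $\alpha=\Omega(\log m+m/r)$.
\end{theorem}

\begin{proof}
In Corollary~\ref{cor:pareto}, every agent gains a factor of more than $m/(6K)$. This bounds the arithmetic and geometric means of the gains, and it lets the group $C=N$ block. As in the proof of Theorem~\ref{thm:dist-lb}, we obtain $\Omega(m/r)$ for all three objectives, and this is $\Omega(\sqrt m)$ when $n<m$.

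It remains to prove $\Omega(\log m)$ for $n\ge m$. We use the tree profile of \citet[Section 4.2]{EKPS24}, again with exactly $n$ agents and for an arbitrary rule. Let $\kappa=\lfloor\log m\rfloor$. Arrange $2^\kappa-1$ of the alternatives in a complete binary tree with levels $0,\dots,\kappa-1$, where the leaves form level $0$. Assign the agents to leaves as evenly as possible. Each agent begins her ranking with the path from her leaf to the root.

Let $p_j$ be the probability that $\xx$ places on level $j$. Since $\sum_j\sum_{j'\le j}2^{j'-j}p_{j'}\le2$, some level $j$ has $\sum_{j'\le j}2^{j'-j}p_{j'}\le2/\kappa$. Let every agent approve her path up to level $j$, and let $\yy$ be uniform on level $j$. Each agent has utility $v=2^{j-\kappa+1}$ for $\yy$. The utility for $\xx$, averaged over the leaves, is $v\sum_{j'\le j}2^{j'-j}p_{j'}\le2v/\kappa$. Averaged over the agents, it is thus at most $4v/\kappa$.

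By the AM-GM inequality, the Nash welfare distortion is at least $\kappa/4$. The same then holds for proportional fairness. Moreover, at least half of the agents have $u_i(\xx)\le8v/\kappa$, and they block with $\yy$ whenever $\alpha<\kappa/16$.
\end{proof}

\subsection{Cardinal Answers}

The term $\log m$ is the price of not knowing the utilities. The term $m/r$ has a different source, since it remains when answers are cardinal. A \emph{$k$-value protocol} is like a protocol, except that each question asks for a value $u_i(a)$, and each agent is asked at most $k$ questions. It receives no ranking. We write $f(\uu)$ for its expected output.

\begin{theorem}\label{thm:cardinal}
Let $K=K(k,n)$, and suppose that $\alpha=m/(26K)\ge1$. For every $k$-value protocol there is a profile $\uu$ of $n$ utility functions with values in $\{1/m,1\}$ such that $\PF(f(\uu),\uu)>\alpha$ and $f(\uu)$ is not in the $\alpha$-core for $\uu$.
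\end{theorem}

\begin{proof}
We use the blocks, the measure $\eta$, and the two-step random sets from the proof of Theorem~\ref{thm:hidden}, with $d=\lceil\log(n(k+1))\rceil$. An agent with set $H$ has utility $1$ on $H$ and $1/m$ elsewhere. Define a distribution $\pi$ over sets by three branches:
\begin{itemize}
\item with probability $1/2$, let $H=\emptyset$;
\item with probability $1/4$, draw $t$ from $|\eta|/\|\eta\|$ and form the two-step set;
\item with probability $1/4$, draw $t$ uniformly from $[0,1]$ and form the two-step set.
\end{itemize}
For a block $S$, obtain $\pi_S$ by two changes. In the first branch, let $H=\{a\}$ for a uniformly random $a\in S$. In the second, make $S$ active with probability $\frac12-2\operatorname{sign}(\eta(t))\|\eta\|/K$, which lies in $[\frac14,\frac34]$.

Let $E$ be an event determined by the membership in $H$ of at most $k$ fixed alternatives. Let $G_1(t)$ and $G_0(t)$ be its probabilities for the two-step set given that $S$ is active and inactive. The derivative computation that led to \eqref{eq:move} gives
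\[
\pi_S(E)-\pi(E)=\frac1{2K}\Big((G_1-G_0)'(0)-\int(G_1-G_0)\dd\eta\Big).
\]
The third branch ensures $\pi(E)\ge\frac18\int_0^1(G_0+G_1)\dd t$. By Lemma~\ref{lem:derivative}, $\pi_S(E)\le(1+1/n)\pi(E)$. As in Corollary~\ref{cor:pareto}, some block $S$ satisfies $\E_{\uu\sim\pi_S^n}[f(\uu)(S)]<6K/m$.

Let $C$ be the set of agents drawn from the first branch. Since $\Pr[|C|\ge n/2]\ge1/2$, there is an outcome in which $|C|\ge n/2$ and $\xx=f(\uu)$ has $\xx(S)<12K/m$. Let $\yy$ be the distribution on $S$ proportional to $\xx(a)+1/m$. An agent $i\in C$ with set $\{a\}$ has
\[
u_i(\yy)\ge\yy(a)>\frac m{13K}\Big(\xx(a)+\frac1m\Big)\ge2\alpha\,u_i(\xx).
\]
Both claims follow.
\end{proof}

In a large electorate with $r\le m/\log m$, it follows that $q$ exact values per agent improve on $q$ comparisons by at most a constant factor, for proportional fairness and for the core.

\section{Rules Based on $k$-Wise Marginals}\label{sec:tournament}

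We now remove sampling error altogether. The \emph{$k$-wise marginals} of a profile specify, for each set of at most $k$ alternatives, the fraction of agents who rank this set in each possible order. A \emph{$k$-tournament rule} is a voting rule that depends only on these marginals. In this section, the worst case is taken over profiles with any number of agents.

\begin{theorem}\label{thm:tournament}
For $2\le k\le m$, the best distortion of a $k$-tournament rule is $\Theta(\sqrt m+m/k^2)$ for each of our four utility classes. The best approximation to proportional fairness, to the Nash welfare, and to the universal core is $\Theta(\log m+m/k^2)$.
\end{theorem}

\begin{proof}
For the upper bounds, the uniform distribution suffices if $k<6$. Otherwise, let $\varphi$ be a penalty with $\varphi(0)=1$. Perform a run with $\psi=\varphi$, $b_*=3$, and $d_*=\lfloor k/6\rfloor$, drawing the agents independently and uniformly. Each round concerns at most $k$ alternatives fixed before the agent answers. The law of $\bar\xx$ therefore depends only on the $k$-wise marginals. We have $F_\ell(a)\ge\frac1n\sum_{i}\varphi(\xx_\ell(h_i(a)))$. For $L$ large enough in terms of $m$ and $k$, Lemmas~\ref{lem:mixture} and~\ref{lem:run} and convexity give $\E[V_\varphi(\bar\xx)]=O(\int\varphi+1/k^2)$. The proofs of Theorems~\ref{thm:dist-ub} and~\ref{thm:pf-ub} now apply to $\frac12\E[\bar\xx]+\frac12\unif_A$, with $k^2$ in place of $r$.

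For the lower bounds, we have already shown the terms $\sqrt m$ and $\log m$ for all rules. Suppose $K=176k^2\le m$, as the remaining term is otherwise constant. By Theorem~\ref{thm:hidden} with $d=k$, there are distributions $\mu_S$ with identical $k$-wise marginals such that $\mu_S$ has all top choices in $S$. These requirements define a polytope with rational data, so they have a rational solution. Clearing denominators gives one profile for each block, all with the same marginals. The rule returns the same $\xx$ on all of them, and some block has $\xx(S)<6K/m$. We conclude as in Corollary~\ref{cor:pareto}.
\end{proof}

For slightly larger $k$, marginals match complete rankings on each individual profile.

\begin{theorem}\label{thm:instance}
Let $0<\delta\le1/2$ and $k\ge\frac12\sqrt{m/\delta}\,\ln(2/\delta)$. There is a $k$-tournament rule $f$ such that, for every profile $\profile$,
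\[
\D^{\PF}(f(\profile),\profile)\le\frac{1+\delta}{(1-\delta)^2}\,\min_{\xx\in\Delta(A)}\D^{\PF}(\xx,\profile).
\]
\end{theorem}

\begin{proof}
We use the standard Chebyshev approximation of $1/t$. Let $\lambda=\delta/m$ and
\[
R(t)=T_k\Big(\frac{1+\lambda-2t}{1-\lambda}\Big)\Big/\,T_k\Big(\frac{1+\lambda}{1-\lambda}\Big).
\]
Then $R(0)=1$, and on $[\lambda,1]$ we have $|R|\le2\big(\frac{1-\sqrt\lambda}{1+\sqrt\lambda}\big)^k\le2e^{-2k\sqrt\lambda}\le\delta$. So $p(t)=(1-R(t))/t$ is a polynomial of degree $k-1$ that lies between $(1-\delta)/t$ and $(1+\delta)/t$ on $[\lambda,1]$.

The average $\frac1n\sum_i\xx(h_i(a))^j$ is the probability that a random agent ranks $j$ independent draws from $\xx$ weakly above $a$. For $j\le k-1$, it is determined by the $k$-wise marginals. Hence so is
\[
\Phi(\xx)=\max_{a\in A}\frac1n\sum_{i\in N}p\big(\xx(h_i(a))\big).
\]
Let $f(\profile)$ minimize $\Phi$ among distributions whose entries are all at least $\lambda$, breaking ties lexicographically. On this set, $\Phi$ lies between $(1-\delta)\D^{\PF}$ and $(1+\delta)\D^{\PF}$ by Lemma~\ref{lem:pf}. For every $\xx$, the set contains $(1-\delta)\xx+\delta\,\unif_A$, whose value of $\D^{\PF}$ is at most $\D^{\PF}(\xx,\profile)/(1-\delta)$. The claim follows.
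\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined the best distortion and the best proportional fairness that $q$ comparisons per agent allow, up to constant factors, whenever $n\ge q^3$ or $n\ge m^{1+\eps}$. For both objectives, limited attention adds the same term $m/r$ to the bound for complete rankings. The hard elections show that this term is unavoidable even if one asks only that no other lottery be much better for everyone.

Several questions remain. Corollary~\ref{cor:pareto} holds for every number of agents, but we do not have matching bounds for electorates that are not large. Our protocol questions agents one after another, and it would be useful to know how many rounds of adaptivity are needed. Our constants are large, and the full quadratic gain requires a number of agents exponential in $q$. The lower bound shows that the second feature is inherent, but the first may not be.

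Finally, we have assumed truthful and error-free answers. Scores of both signs rely on cancellation, so they may be sensitive to a small fraction of careless or strategic agents. How does the optimal value of $r$ depend on the error rate? And can the same savings be obtained when the outcome is a committee or a set of projects with costs?

\end{document}
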